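# Do almost all interpolating classifiers have the same true error?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear classifiers on arbitrary features that fit $n$ training examples without error. Theisen, Klusowski and Mahoney conjectured that, under suitable regularity conditions, their true errors concentrate at a single critical value. This was known only for special models, essentially equicorrelated or isotropic Gaussian data. We prove concentration for every data distribution and in every dimension, as soon as the margin of the training set is large compared with $1/n$. Under two further conditions the critical value does not depend on the training set. The conjectured almost sure limit then exists if and only if the mean true error converges. We verify the conditions for anisotropic Gaussian data and for random ReLU features, with essentially arbitrary labels. We also show that without regularity conditions the critical value can remain random.

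## 1 Introduction

Over-parameterized classifiers can fit even random labels [1]. Their training error has many global minima, and the true errors of these minima may range from almost zero to almost one. One way to describe this set is to draw a minimum at random [2]. Experiments then show a much simpler picture: nearly all minima have about the same true error. This was observed for linear and random feature models [3], and recently for networks with binary weights [4].

In this paper a classifier has the form $h_w(x)=\operatorname{sign}(w\cdot f(x))$, with a feature map $f$ into $\mathbb R^N$. Its true error is
$$E(w)=P\{y\,w\cdot f(x)\le 0\},$$
where $P$ is the distribution of inputs $x$ and labels $y\in\{-1,1\}$. The training set $\mathcal S$ consists of $n$ independent examples from $P$. Among the unit vectors $w$ with zero training error, let $R_{\mathcal S}(r)$ be the fraction with $E(w)\le r$.

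Theisen, Klusowski and Mahoney [3, Conjecture 1] conjectured that for $n/N\to\alpha\in(0,1)$ the function $R_{\mathcal S}$ converges almost surely to a step at a critical value $\varepsilon^*$. They proposed this for any feature map and data distribution, subject to regularity conditions which they left open. They suggested that a proof might be possible without computing $R_{\mathcal S}$.

The known cases rest on such a computation. Data with equal pairwise correlations are treated in [3]. The closest result is by Chen and El Alaoui [5], who obtain the full large deviation rate function for an isotropic Gaussian mixture and a logistic model with Gaussian features. They note that the signal coordinate may have other strongly log-concave laws. In these models $E(w)$ is a function of a single overlap. Overlaps are also known to concentrate in the Gardner problem [6] and for more general log-concave Gibbs measures [7]. For general data, however, overlaps do not determine $E(w)$, which need not even be continuous.

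Distribution-free results are of a different kind. They bound the error of a random minimum from above by volume arguments [8, 9, 10], and do not say that the errors concentrate. Our starting point is the form of this argument given by Martinetz and Martinetz [11]. A classifier survives the training set with probability $(1-E(w))^n$, which gives the mean volume of "bad" minima exactly. To pass from their volume to their fraction, one needs the sign of a correlation with the total volume of minima. In [11] this sign is an assumption.

We apply the same count locally. Starting from a random minimum $w$, we count only those errors of another classifier $w'$ that $w$ does not make. For this count the correlation with the total volume provably has the right sign. Nearby minima therefore have nearly equal errors. Since the set of minima is convex, this extends to almost all of them.

## 2 Preliminaries, Notations and Definitions

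An example enters only through the direction of $yf(x)$. We represent it by a positive multiple $a$ of $yf(x)$ with Euclidean norm $|a|\le1$. The factor may depend on the example. Thus $\mathcal S=(a_1,\dots,a_n)$ and $E(w)=P\{a\cdot w\le0\}$.

Volumes are measured with the standard Gaussian measure $\mu$ on $\mathbb R^N$. On cones this agrees with the uniform measure on the sphere. Averages are written $\langle\cdot\rangle$, and $s_-=\max(-s,0)$. We use

- $\mathcal W(\mathcal S)=\{w: a_i\cdot w>0\text{ for all }i\}$: the set of global minima with zero training error,
- $\omega(\mathcal S)=\mu(\mathcal W(\mathcal S))$: its volume,
- $\gamma(\mathcal S)=\max_{|w|=1}\min_i a_i\cdot w$: the margin.

The training set is called separable if $\gamma(\mathcal S)>0$, or equivalently if $\omega(\mathcal S)>0$. We do not assume that any classifier has true error zero.

### 2.1 Typical and atypical minima

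For separable $\mathcal S$, let $Q_{\mathcal S}$ be $\mu$ conditioned on $\mathcal W(\mathcal S)$. Otherwise let $Q_{\mathcal S}=0$. Then $R_{\mathcal S}(r)=Q_{\mathcal S}\{E\le r\}$. For separable $\mathcal S$ we define

- $m(\mathcal S)=\min\{r:R_{\mathcal S}(r)\ge1/2\}$: the median true error,
- $\phi_\varepsilon(\mathcal S)=Q_{\mathcal S}\{|E-m(\mathcal S)|>\varepsilon\}$: the fraction of "atypical" minima.

Atypical minima include both the unusually bad and the unusually good ones. The mean true error $E_n$ is the expectation of $\int E\,dQ_{\mathcal S}$, given that $\mathcal S$ is separable.

## 3 Results

All proofs are in the Appendix. For two classifiers let
$$d(w,w')=P\{h_w\text{ is right and }h_{w'}\text{ is wrong}\}\ \ge\ E(w')-E(w).$$
The first theorem is the local volume count. It holds for any measurable family of classifiers and any probability measure $\mu$ on its parameters.

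**Theorem 1.** *For every Markov kernel $\kappa$ that does not depend on $\mathcal S$,*
$$\Big\langle\int Q_{\mathcal S}(dw)\int_{\mathcal W(\mathcal S)}\kappa(w,dw')\;e^{\,n\,d(w,w')}\Big\rangle_{\mathcal S}\le e\sqrt n. \tag{1}$$

A blind step from a random minimum is thus exponentially unlikely to reach a noticeably worse minimum. The volume $\omega(\mathcal S)$ does not appear in the bound, however small it is. With small Gaussian steps we obtain our main result.

**Theorem 2.** *For every $N$, $n$ and $P$, every $\gamma>0$ and every $0<\varepsilon\le1$,*
$$\big\langle \mathbf 1\{\gamma(\mathcal S)\ge\gamma\}\,\phi_\varepsilon(\mathcal S)\big\rangle_{\mathcal S}\le 34\sqrt n\,e^{-n\varepsilon/40}+8\exp\Big(-\frac{\gamma^2n^2\varepsilon^3}{40^3\ln(80/\varepsilon)}\Big). \tag{2}$$

Classical margin bounds need $\gamma\gg n^{-1/2}$ and then show that the error is small. Theorem 2 needs only $\gamma\gg n^{-1}$. It therefore covers the interpolation of noisy labels, where the error stays of order one. At $\gamma\asymp n^{-1/2}$ the atypical fraction is exponentially small in $n$.

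For limits we consider a sequence of problems indexed by $n$. The training sets $\mathcal S_n$ may depend on each other in any way.

**Corollary 1.** *Fix $\varepsilon>0$. If $n\gamma_n\to\infty$ and $\gamma(\mathcal S_n)\ge\gamma_n$ with probability tending to one, then $\phi_\varepsilon(\mathcal S_n)\to0$ in probability. If $n\gamma_n/\sqrt{\ln n}\to\infty$ and almost surely $\gamma(\mathcal S_n)\ge\gamma_n$ for all large $n$, the convergence is almost sure.*

### 3.1 The critical value

So far the step lies at $m(\mathcal S)$, which is random. Two regularity conditions make its position deterministic.

**(R1)** With probability at least $1-\delta$, we have $|\sum_i\beta_ia_i|^2\ge\lambda\sum_i\beta_i^2$ for all $\beta_1,\dots,\beta_n\ge0$.

**(R2)** With $L(w)=\langle(a\cdot w)_-\rangle_a+|w|/\sqrt n$, every $w\ne0$ satisfies
$$\Big\langle\exp\frac{(a\cdot w)_-^2}{B^2L(w)^2}\Big\rangle_a\le2 .$$

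(R1) is weaker than the usual assumption that the smallest eigenvalue of the Gram matrix is at least $\lambda$. (R2) excludes rare examples that are misclassified by far more than the average amount.

**Theorem 3.** *For $\lambda,B>0$ there is an $n_0$ with the following property. Let $n\ge n_0$, let $N$ be arbitrary, and assume (R1) with $\delta\le1/4$ and (R2). Then there is a number $m_n$ such that, with probability at least $1-\delta-n^{-2}$, the set $\mathcal S$ is separable and*
$$|m(\mathcal S)-m_n|\le2n^{-1/13}.$$

**Corollary 2.** *Assume (R1) and (R2) for all large $n$, with fixed $\lambda,B$ and $\sum_n\delta_n<\infty$. For each $\varepsilon>0$ there is a $c>0$ such that, almost surely for all large $n$,*
$$Q_{\mathcal S_n}\{|E-E_n|>\varepsilon\}\le e^{-cn}. \tag{3}$$
*Consequently, $R_{\mathcal S_n}(r)\to\mathbf 1\{r\ge\varepsilon^*\}$ almost surely for all $r\ne\varepsilon^*$ if and only if $E_n\to\varepsilon^*$.*

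This proves the conjecture of [3] under explicit regularity conditions. The convergence of the numbers $E_n$ has to be one of them, because nothing else links the problems for different $n$. It always holds along a subsequence, and (3) does not require it.

### 3.2 Discussion of results

Can the conditions be relaxed? At accuracy $\varepsilon=1/(100\ln n)$ and margin $\gamma=(\ln n)^3/n$, the bound (2) decays faster than every power of $n$. At margin $1/n$ no such bound is true. In this sense the scale $1/n$ in Theorem 2 is sharp up to logarithms.

**Proposition 1.** *There is a $c>0$ such that, for each large $n$ and some $P$, the left side of (2) with $\gamma=1/n$ and $\varepsilon=1/(100\ln n)$ is at least $c/n$.*

Condition (R2) cannot be omitted from Theorem 3, since a single outlier can move the step. In particular, the conjecture is false without regularity conditions.

**Proposition 2.** *Let $n/N\to\alpha\in(0,1)$. There are distributions satisfying (R1), with fixed $\lambda$ and summable $\delta_n$, for which*
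$$\mathrm{Prob}\{m(\mathcal S_n)\le1/4\}\to e^{-1},\qquad \mathrm{Prob}\{m(\mathcal S_n)\ge2/5\}\to1-e^{-1}.$$

The features need not be fixed in advance. Consider a network $\operatorname{sign}(w\cdot f_v(x))$ whose hidden weights $v$ have any prior, independent of the Gaussian $w$. Let $\gamma(\mathcal S,v)$ and $m(\mathcal S,v)$ be the margin and the median for the features $f_v$.

**Corollary 3.** *Draw $\mathcal S$, and draw $(v,w)$ from the prior conditioned on zero training error whenever that event has positive measure. The probability that $\gamma(\mathcal S,v)\ge\gamma$ and $|E(v,w)-m(\mathcal S,v)|>\varepsilon$ is at most the right side of (2).*

Under the margin condition, the training set and the hidden layers thus essentially determine the error of a random interpolating network.

## 4 Examples

We check the conditions for the two classifier families studied in [3]. Throughout, $n/N\to\alpha$ with any $\alpha\in(0,1)$.

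### 4.1 Gaussian data

**Proposition 3.** *Let $f(x)=x$, and let the eigenvalues of $\Sigma$ lie between two positive constants. The assumptions of Corollary 2 hold if*

*(a) $x\sim\mathcal N(0,\Sigma)$ and $P(y|x)$ is arbitrary, or*

*(b) $x\sim\mathcal N(y\nu,\Sigma)$ given $y$, with $|\nu|=O(\sqrt N)$.*

This contains both models of [5]. In (a) the labels may depend on all coordinates in any way.

### 4.2 Random ReLU features

**Proposition 4.** *Let $x\sim\mathcal N(0,I_D)$ with $N=O(D)$, and let $f(x)=\mathrm{ReLU}(Ux)$, where the rows of $U$ are independent uniform unit vectors. Let $P(y|x)$ be arbitrary, with both label probabilities bounded away from zero. Then the assumptions of Corollary 2 hold for almost every sequence of matrices $U$.*

## 5 Discussion

The sharp threshold seen in experiments does not depend on Gaussian data or on a teacher. For linear classifiers on any features it follows from independent sampling, convexity and a margin well above $1/n$. A deterministic position of the threshold is a separate property, which outliers can destroy.

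Our results do not say that the typical error is small. In the models of [5] it is numerically worse than the error reached by gradient descent. Nor do we compute $E_n$ or its limit for any particular model.

We have not optimized the exponents $3$ in (2) and $1/13$ in Theorem 3. It remains open whether concentration in probability holds without any margin condition, which Proposition 1 does not exclude. It is also open when the error concentrates over the hidden layers of a deep network. Theorem 1 remains valid there, but the set of minima is no longer convex.

## A Appendix

### Standard inequalities

Let $K$ be a nonempty open convex set, let $Q=\mu(\cdot\,|K)$, and let $\bar w$ be the mean of $Q$. The function $u\mapsto\mu(K-u)$ is log-concave [12], and its logarithmic gradient at $0$ is $\bar w$. Hence
$$\frac{\mu(K-u)}{\mu(K)}=\int e^{u\cdot w-|u|^2/2}\,Q(dw)\le e^{u\cdot\bar w}. \tag{4}$$

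For $K=\mathcal W(\mathcal S)$ we have $|\bar w|\le\sqrt n$. Indeed, the component of $w$ orthogonal to the span of the $a_i$ has mean zero. Conditioning on a cone does not change the law of the norm of the remaining component, whose mean square is at most $n$. Therefore
$$\mu(\mathcal W(\mathcal S)-u)\le\omega(\mathcal S)\,e^{|u|\sqrt n}. \tag{5}$$

If $A,A'\subseteq K$ have distance at least $r$, the Prékopa–Leindler inequality gives [13]
$$Q(A)\,Q(A')\le e^{-r^2/4}. \tag{6}$$

For $|a_i|\le1$, Šidák's inequality [14] and the Gaussian tail bound give
$$\mu\{\xi:|a_i\cdot\xi|<s\text{ for all }i\le n\}\ge(1-e^{-s^2/2})^n. \tag{7}$$

If two sets of training sets have Hamming distance at least $k$, Marton's inequality [15, Ch. 8] gives
$$\mathrm{Prob}(\mathcal A)\,\mathrm{Prob}(\mathcal A')\le e^{-k^2/n}. \tag{8}$$

Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

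### Proofs

**Theorem 1:**

*Proof.* Let $\Pi$ be a Poisson process of examples with intensity $nP$. Fix $w,w'$. Let $\Pi_1$ consist of the examples in $\Pi$ on which $h_w$ is right and $h_{w'}$ is wrong, and let $\Pi_0$ be the rest. The two parts are independent, and $\Pi_1$ is empty with probability $e^{-nd(w,w')}$.

We have $w\in\mathcal W(\Pi)$ if and only if $w\in\mathcal W(\Pi_0)$. In that case, $w'\in\mathcal W(\Pi)$ if and only if $\Pi_1$ is empty. Hence
$$e^{nd(w,w')}\Big\langle\frac{\mathbf 1\{w,w'\in\mathcal W(\Pi)\}}{\omega(\Pi)}\Big\rangle=\Big\langle\frac{\mathbf 1\{w\in\mathcal W(\Pi_0)\}}{\omega(\Pi_0)}\Big\rangle\le\Big\langle\frac{\mathbf 1\{w\in\mathcal W(\Pi)\}}{\omega(\Pi)}\Big\rangle ,$$
with $1/0=\infty$ and $0/0=0$. The last step is the correlation inequality, an elementary case of Harris' inequality. It holds because $\omega(\Pi)\le\omega(\Pi_0)$.

Integrate against $\mu(dw)\kappa(w,dw')$. By Tonelli's theorem the right side becomes $\mathrm{Prob}\{\omega(\Pi)>0\}\le1$. On the left side keep only the event that $\Pi$ has exactly $n$ points. It has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$, and given this event $\Pi$ is distributed as $\mathcal S$. ∎

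**Theorem 2:**

We combine the overlap of nearby steps with isoperimetry, as in the analysis of random walks in convex bodies [16]. Step 1 plays the role of the local acceptance bounds in [16, 17].

*Proof.* Put $t=n\varepsilon/40$. We may assume $t\ge1$, since otherwise (2) is trivial. Let
$$s=\sqrt{2\ln(80/\varepsilon)},\qquad\theta=\min\Big(1,\frac{t\gamma}{s\sqrt n}\Big),\qquad\rho=\sqrt{1-\theta^2}.$$
Let $T(w,\cdot)$ be the law of $\rho w+\theta\xi$ with $\xi\sim\mu$, and let $\kappa=T^2$. Both kernels are self-adjoint on $L^2(\mu)$ and do not depend on $\mathcal S$.

The measure $\kappa(w,\cdot)$ is Gaussian with mean $\rho^2w$ and covariance $(1-\rho^4)I$, where $1-\rho^4\ge\theta^2$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives, for every measurable set $H$,
$$\kappa(w',H)^2\le\kappa(w,H)\,e^{|w-w'|^2/\theta^2}. \tag{9}$$

Consider a training set with $\gamma(\mathcal S)\ge\gamma$, and drop $\mathcal S$ from the notation.

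*Step 1: from most minima, a step is not too unlikely to stay in $\mathcal W$.* Let $w^*$ be a unit vector attaining the margin, and put $u=(\theta s/\gamma)w^*$. If $w\in\mathcal W$ and all $|a_i\cdot\xi|<s$, then $\rho w+\theta\xi+u\in\mathcal W$. By (7),
$$T(w,\mathcal W-u)\ge(1-\varepsilon/80)^n\ge e^{-t}\qquad\text{for all }w\in\mathcal W.$$
By (5) and the choice of $\theta$, we have $\mu(\mathcal W-u)\le e^t\omega$.

Let $A_1=\{w\in\mathcal W:\kappa(w,\mathcal W)<e^{-4t}\}$. Then
$$\|T\mathbf 1_{A_1}\|_2^2=\int_{A_1}\kappa(w,A_1)\,\mu(dw)\le e^{-4t}\mu(A_1).$$
Self-adjointness and Cauchy–Schwarz now give
$$e^{-t}\mu(A_1)\le\int_{A_1}T\mathbf 1_{\mathcal W-u}\,d\mu=\int_{\mathcal W-u}T\mathbf 1_{A_1}\,d\mu\le\sqrt{e^t\omega\cdot e^{-4t}\mu(A_1)}.$$
Thus $Q(A_1)\le e^{-t}$.

*Step 2: steps within $\mathcal W$ rarely change the error.* Let
$$Y(w)=\kappa\big(w,\{w'\in\mathcal W:|E(w')-E(w)|>\varepsilon/2\}\big).$$
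The measure $Q(dw)\kappa(w,dw')$ restricted to $\mathcal W\times\mathcal W$ is symmetric in $w,w'$. Increases and decreases of $E$ therefore have equal mass. An increase by more than $\varepsilon/2$ implies $nd(w,w')>20t$, so Theorem 1 gives
$$\Big\langle\int Y\,dQ\Big\rangle_{\mathcal S}\le2e\sqrt n\,e^{-20t}.$$
For $A_2=\{w\in\mathcal W:Y(w)>e^{-19t}\}$, Markov's inequality yields $\langle Q(A_2)\rangle_{\mathcal S}\le2e\sqrt n\,e^{-t}$.

*Step 3: minima with different errors are far apart.* Let $G=\mathcal W\setminus(A_1\cup A_2)$. Suppose that $w,w'\in G$ and $|E(w)-E(w')|>\varepsilon$. Put
$$H=\{w''\in\mathcal W:|E(w'')-E(w')|\le\varepsilon/2\}.$$
Then $\kappa(w',H)\ge e^{-4t}-e^{-19t}\ge e^{-5t}$, while $\kappa(w,H)\le Y(w)\le e^{-19t}$. By (9),
$$|w-w'|^2\ge9t\theta^2.$$

Assume first that $Q(A_1\cup A_2)\le1/4$. Then $G\cap\{E\le m\}$ has mass at least $1/4$. By (6), the set $G\cap\{E>m+\varepsilon\}$ has mass at most $4e^{-2t\theta^2}$. The same holds for $G\cap\{E<m-\varepsilon\}$, by comparison with $G\cap\{E\ge m\}$. Hence
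$$\phi_\varepsilon\le4Q(A_1)+4Q(A_2)+8e^{-2t\theta^2}. \tag{10}$$
If $Q(A_1\cup A_2)>1/4$, then (10) is trivial.

Finally,
$$e^{-2t\theta^2}\le e^{-t}+\exp\Big(-\frac{\gamma^2n^2\varepsilon^3}{40^3\ln(80/\varepsilon)}\Big).$$
Averaging (10) and using $4+8e\sqrt n+8\le34\sqrt n$ gives (2). ∎

**Corollary 1:**

*Proof.* Apply Markov's inequality to (2). In the first case the bound tends to zero. In the second it is summable, and the Borel–Cantelli lemma applies. ∎

**Theorem 3:**

*Proof.* Suppose that the inequality in (R1) holds for $\mathcal S$. Then for every $r\in[0,\infty)^n$ there is a $u$ with
$$a_i\cdot u\ge r_i\text{ for all }i,\qquad|u|\le|r|/\sqrt\lambda. \tag{11}$$
Indeed, with $\beta$ ranging over probability vectors, the minimax theorem gives
$$\max_{|u|\le|r|/\sqrt\lambda}\ \min_\beta\sum_i\beta_i(a_i\cdot u-r_i)=\min_\beta\Big(\frac{|r|}{\sqrt\lambda}\Big|\sum_i\beta_ia_i\Big|-\beta\cdot r\Big)\ge0 .$$
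Taking $r=(1,\dots,1)$ shows that $\gamma(\mathcal S)\ge\sqrt{\lambda/n}$.

Put $k=\lceil\sqrt n\ln n\rceil$ and $\Delta=n^{-1/13}$. For a set $I$ of $k$ indices, let $\mathcal S^I$ be $\mathcal S$ without these examples, and let $\bar w_I$ be the mean of $Q_{\mathcal S^I}$. Call $\mathcal S$ regular if it satisfies the inequality in (R1) and the following three statements.

(i) For all $w$: $\ L(w)\le\frac1n\sum_i(a_i\cdot w)_-+(3+\ln n)|w|/\sqrt n$.

(ii) For all $I$ with $\mathcal S^I$ separable: $\ \sum_{i\in I}(a_i\cdot\bar w_I)_-^2\le3B^2L(\bar w_I)^2\,k\ln n$.

(iii) For all $I$ with $\gamma(\mathcal S^I)\ge\sqrt{\lambda/n}$: $\ \phi_\Delta(\mathcal S^I)\le\exp(-n^{0.76})$.

*Step 1: most training sets are regular.* By symmetrization and contraction [15, Ch. 11], the quantity
$$\sup_{|w|\le1}\Big(\langle(a\cdot w)_-\rangle_a-\frac1n\sum_i(a_i\cdot w)_-\Big)$$
has mean at most $2/\sqrt n$. One example changes it by at most $1/n$. By the bounded differences inequality, (i) fails with probability at most $e^{-2\ln^2n}$.

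The examples in $I$ are independent of $\bar w_I$. By (R2) and Markov's inequality, (ii) fails for a given $I$ with probability at most $2^kn^{-3k}$. By Theorem 2 for $n-k$ examples, (iii) fails for a given $I$ with probability at most $\exp(n^{0.76}-cn^{10/13}/\ln n)$.

There are at most $n^k$ sets $I$, and $10/13>0.76$. So $\mathcal S$ is regular with probability at least $1-\delta-o(n^{-2})$.

*Step 2: removing any $k$ examples from a regular set hardly moves the median.* Fix $I$. The point $\bar w_I$ lies in $\mathcal W(\mathcal S^I)$, so at most $k$ terms of the sum in (i) are nonzero at $w=\bar w_I$. Since $|\bar w_I|\le\sqrt n$, we get $L(\bar w_I)\le3\ln n$ for large $n$.

Put $r_i=(a_i\cdot\bar w_I)_-+\sqrt{2\ln(2k)}$ for $i\in I$, and $r_i=0$ otherwise. By (ii), $|r|^2\le Ck\ln^3n$. The vector $u$ from (11) therefore has $|u|\le Cn^{1/4}\ln^2n$.

Let $w\sim Q_{\mathcal S^I}$. By (4) and Chernoff's bound, $a_i\cdot(w-\bar w_I)\le-\sqrt{2\ln(2k)}$ has probability at most $1/(2k)$ for each $i\in I$. So $w+u\in\mathcal W(\mathcal S)$ with probability at least $1/2$. With (5),
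$$\omega(\mathcal S^I)\le2\mu(\mathcal W(\mathcal S)-u)\le2\exp(Cn^{3/4}\ln^2n)\,\omega(\mathcal S).$$
Since $\mathcal W(\mathcal S)\subseteq\mathcal W(\mathcal S^I)$, statement (iii) now gives
$$Q_{\mathcal S}\{|E-m(\mathcal S^I)|>\Delta\}\le2\exp(Cn^{3/4}\ln^2n-n^{0.76})<\tfrac12$$
for large $n$. Hence $|m(\mathcal S)-m(\mathcal S^I)|\le\Delta$.

*Step 3: concentration.* Two regular training sets that differ in at most $k$ positions share some $\mathcal S^I$. Their medians thus differ by at most $2\Delta$.

Let $m_n$ be a median of $m(\mathcal S)$ given that $\mathcal S$ is regular. The regular sets with $m(\mathcal S)\le m_n$ have probability at least $1/4$. They are at Hamming distance more than $k$ from the regular sets with $m(\mathcal S)>m_n+2\Delta$. By (8), the latter have probability at most $4e^{-\ln^2n}=o(n^{-2})$. The lower deviation is treated in the same way. ∎

**Corollary 2:**

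*Proof.* Apply Theorem 2 with $\gamma=\sqrt{\lambda/n}$, Markov's inequality, Theorem 3 and the Borel–Cantelli lemma. For each $\varepsilon>0$ there is a $c>0$ such that, almost surely for all large $n$, the set $\mathcal S_n$ is separable and $Q_{\mathcal S_n}\{|E-m_n|>\varepsilon/2\}\le e^{-cn}$. Bounded convergence gives $E_n-m_n\to0$, which proves (3).

If $E_n\to\varepsilon^*$, then (3) gives the step. Conversely, convergence to the step implies $\int E\,dQ_{\mathcal S_n}\to\varepsilon^*$ almost surely, and hence $E_n\to\varepsilon^*$. ∎

**Corollary 3:**

*Proof.* Given $(\mathcal S,v)$, the law of $w$ is $\mu$ conditioned on a convex cone. Steps 1 and 3 in the proof of Theorem 2 are deterministic and apply for each $(\mathcal S,v)$. In Step 2, apply Theorem 1 to the whole network, with the kernel that keeps $v$ and moves $w$ by $\kappa$. Then average (10) over $(\mathcal S,v)$. ∎

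**Proposition 1:**

*Proof.* Let $M=\lfloor n/(4\ln n)\rfloor$ and $\sigma=M^{-1/2}$, and write $w=(z,u,g_1,\dots,g_M)$. We describe the unit vectors $a$ by their constraints, with an integer $F$ chosen below:

1. $u>0$, with probability $1/8$;
2. $z+\sigma Fu-\sum_jg_j>0$, with probability $1/8$;
3. $g_j>\sigma u$, with probability $1/n$ for each $j$;
4. $g_j>0$, with the remaining probability divided equally among the $j$.

Let $J$ be the set of $j$ for which a constraint of type 3 is observed. All constraints of types 1, 2 and 4 are observed with probability tending to one. Also $\langle|J|\rangle=(1-e^{-1}+o(1))M$. By Markov's inequality, with probability at least $1/10$ they are all observed and $|J|\le3M/4$.

These probabilities do not depend on $F$. For large $n$ we can therefore choose $F\le3M/4$ such that, with probability at least $1/n$, they are all observed and $|J|=F$. We work on this event.

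In the coordinates $h_j=g_j-\sigma u\mathbf 1\{j\in J\}$,
$$\mathcal W(\mathcal S)=\Big\{u>0,\ \ h_j>0\text{ for all }j,\ \ \sum_jh_j<z\Big\}.$$
The point $z=2\sqrt M$, $u=1$, $h_j=\sigma$ shows that $\gamma(\mathcal S)\ge1/(4M)\ge1/n$.

Let $\tilde Q$ have density proportional to $e^{-(z^2+u^2)/2}$ on this set. Then $Q_{\mathcal S}\ge e^{-|g|^2/2}\tilde Q$. Under $\tilde Q$, the variable $u$ is half-normal, $z$ is chi-distributed with $M+1$ degrees of freedom, and $h_j=z\eta_j/(\eta_0+\dots+\eta_M)$ with standard exponential $\eta_j$. Here $u$, $z$ and the $\eta_j$ are independent. The law of large numbers gives, in probability,
$$|h|^2\to2,\qquad E(w)=\frac1n\,\#\{j\notin J:h_j\le\sigma u\}=\frac{M-F}{n}\big(1-e^{-u}+o(1)\big).$$

If $|h|^2\le3$ and $u\le3$, then $|g|^2\le24$. The ranges $0<u<0.1$ and $2<u<3$ therefore contain two sets of $Q_{\mathcal S}$-mass at least $c$ whose errors differ by at least $M/(8n)>2\varepsilon$. One of the two sets is atypical. ∎

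**Proposition 2:**

*Proof.* We use that a standard Gaussian $N'\times n$ matrix has smallest singular value at least $\sqrt{N'}-\sqrt n-s$, with probability at least $1-e^{-s^2/2}$ [18].

With probability $1/n$ let $a=-e_1$, the outlier. Otherwise let $a=(be_1+\xi)/\max(2\sqrt N,|be_1+\xi|)$, where $\xi$ is standard Gaussian in $e_1^\perp$ and $b$ is a large constant. Except with exponentially small probability, all denominators in $\mathcal S$ equal $2\sqrt N$, and the matrix of the $\xi_i$ has smallest singular value at least $c\sqrt N$.

To check (R1), let $q=\sum_i\beta_ia_i$ with $\beta\ge0$. Split $\beta$ into $\beta'$ on the ordinary examples and $\beta''$ on the outliers. Projection onto $e_1^\perp$ gives $|\beta'|\le C|q|$. The first coordinate gives $|\beta''|\le\sum_i\beta_i''\le|q|+b|\beta'|$. Hence $|\beta|\le C|q|$.

If $\mathcal S$ contains an outlier, every minimum has $w_1<0$, and so $E(w)\ge(1-1/n)/2$. This happens with probability tending to $1-e^{-1}$.

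Otherwise $\mathcal W(\mathcal S)$ contains every $w$ with $w_1>\sqrt n/4$ and $|\xi_i\cdot w|<b\sqrt n/4$ for all $i$. By (7), for $b$ large enough,
$$\omega(\mathcal S)\ge e^{-n/32-o(n)}\big(1-e^{-b^2n/(128N)}\big)^n\ge e^{-n/8}.$$
As in [11], the minima with $E\ge1/4$ have mean volume at most $(3/4)^n\le e^{-n/4}$. Their volume is thus at most $e^{-n/6}$ with probability tending to one, and then $m(\mathcal S)\le1/4$. ∎

**Propositions 3 and 4:**

*Proof of (R2).* In all three models we can write $yf(x)/\sqrt N=b+\zeta$ with the following properties. The vector $b$ has $|b|\le C$ and takes at most two values, each with probability at least some fixed $p>0$. Each $\zeta\cdot w$ has sub-Gaussian norm at most $C|w|/\sqrt N$.

In Proposition 3 take $b=0$ and $b=\nu/\sqrt N$, respectively. In Proposition 4 take $b=y\langle f(x)\rangle/\sqrt N$ and use Gaussian concentration. This applies because $f$ is $\|U\|$-Lipschitz, and $\|U\|\le C$ except with exponentially small probability.

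By a net argument there is a constant $K$ with $P\{|b+\zeta|>K\}\le e^{-N}$. We choose $a=(b+\zeta)/\max(K,|b+\zeta|)$. Then
$$K(a\cdot w)_-\le\frac{\langle(b\cdot w)_-\rangle}{p}+|\zeta\cdot w|,$$
$$\langle(b\cdot w)_-\rangle\le K\langle(a\cdot w)_-\rangle+\langle|\zeta\cdot w|\rangle+Ce^{-N}|w|\le CL(w).$$
So $(a\cdot w)_-$ has sub-Gaussian norm at most $CL(w)$, which is (R2).

*Proof of (R1) for Gaussian data.* In all three models, $a_i=y_if(x_i)/(K\sqrt N)$ for all $i$, except with probability $ne^{-N}$. It suffices to show that the matrix with columns $f(x_i)$ has smallest singular value at least $c\sqrt n$, with summable failure probability. The signs $y_i$ do not affect singular values.

In case (a) this follows from the Gaussian bound of [18] stated above. In case (b), multiply the vectors $y_ix_i$ by $\Sigma^{-1/2}$, project orthogonally to $\Sigma^{-1/2}\nu$, and apply the same bound.

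*Proof of (R1) for ReLU features.* We show that the failure probability, taken jointly over $U$ and the inputs, is summable. By Tonelli's theorem it is then summable for almost every sequence of matrices $U$.

Let $X$ have rows $x_i/|x_i|$, and write the rows of $U$ as $g_j/|g_j|$ with standard Gaussian $g_j$. Up to a summable failure probability, all $|x_i|$ and $|g_j|$ lie in $[\sqrt D/2,2\sqrt D]$. By homogeneity we may therefore consider the matrix with rows $r_j=\mathrm{ReLU}(Xg_j)\in\mathbb R^n$. Again up to a summable failure probability, $\|X\|\le C$ and all off-diagonal entries of $XX^\top$ have modulus at most $n^{-1/3}$. Fix such an $X$.

The covariance of $r_j$ is $\Gamma=\sum_{l\ge1}\chi_l^2(XX^\top)^{\circ l}$. Here $\chi_l$ are the Hermite coefficients of ReLU, and $\circ l$ is the entrywise power. Every term is positive semidefinite, and $\chi_4\ne0$. Diagonal dominance of the fourth power gives $\Gamma\succeq\chi_4^2(1-n^{-1/3})I$.

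The vectors $z_j=\Gamma^{-1/2}(r_j-\langle r_j\rangle)$ are thus independent, centered, isotropic, and $C$-Lipschitz functions of $g_j$. Let $Z$ have rows $z_j$. It remains to prove
$$|Z\beta+\tau\mathbf 1|\ge c\sqrt n\qquad\text{for all unit }\beta\in\mathbb R^n\text{ and all }\tau\in\mathbb R. \tag{12}$$

Let $Z_1$ consist of the first $n$ rows. The Gaussian Poincaré inequality gives $\operatorname{Var}(z_j^\top Az_j)\le Cn\|A\|^2$. By [19, Theorem 1.1], a variance $o(n^2)$ for all $A$ of bounded norm implies that the spectrum of $Z_1^\top Z_1/n$ converges to the Marchenko–Pastur law of ratio one. This holds along every sequence of admissible $X$, and the limit has no atom at zero.

For each $\eta>0$ there is hence a $c_\eta>0$ such that, for large $n$ and uniformly in $X$, the expected number of singular values of $Z_1$ below $c_\eta\sqrt n$ is at most $\eta n/2$. Changing one row changes this number by at most one. Subtracting the column means, which gives a matrix $\bar Z_1$, also changes it by at most one. Let $V$ be the span of the right singular vectors of $\bar Z_1$ with singular value below $c_\eta\sqrt n$. By bounded differences, $\dim V\le\eta n$ except with exponentially small probability.

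Group the remaining rows of $Z$ into $\ell=\lfloor(N-n)/2\rfloor\ge cn$ disjoint pairs, and let $Z_2$ have the rows $(z_j-z_{j'})/\sqrt2$. These rows are centered, isotropic, sub-Gaussian, and independent of each other and of $V$. An $\ell\times q$ matrix with such rows has all singular values within $\sqrt\ell\pm C(\sqrt q+s)$, with probability at least $1-2e^{-s^2}$ [20, Theorem 4.6.1]. For small $\eta$ we thus have, except with exponentially small probability,
$$|Z_2\beta|\ge c_1\sqrt n\,|\beta|\ \text{ for }\beta\in V,\qquad\|Z_2\|\le C_1\sqrt n,$$
with constants $c_1\le C_1$.

The left side of (12) is at least $\max(|\bar Z_1\beta|,|Z_2\beta|)$. If the component of $\beta$ orthogonal to $V$ has norm at least $c_1/(4C_1)$, then $|\bar Z_1\beta|\ge c_\eta c_1\sqrt n/(4C_1)$. Otherwise $|Z_2\beta|\ge c_1\sqrt n/2$. This proves (12). ∎
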